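# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR THE MULTI-COMMODITY CONCAVE COST PROBLEM ON PLANAR NETWORKS WITH POWER-LAW COSTS

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## ABSTRACT

Channels are required between any number of pairs of nodes of an undirected network. The cost of $y$ channels on an arc is its length times $y^\alpha$, where $0<\alpha<1$ is fixed. For planar networks, and more generally for networks excluding a fixed minor, a randomized procedure is given whose expected cost is within a factor $1+\epsilon$ of the global minimum. For each fixed $\epsilon$ its running time is quasi-polynomial. The best published guarantee known to us for this case is logarithmic.

The power law may be replaced by any concave function, common to all arcs, for which some fixed multiple of the traffic at least doubles the cost and at least halves the cost per channel. With polynomially bounded data, the procedure also covers step function versions of such costs with fixed step width, and requirements which vary over a fixed number of periods.

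Some assumption on the cost is necessary. For every nonlinear concave tariff whose cost per channel has a positive limit, approximation within some constant factor is NP-hard on planar networks. For power laws, exact solution is NP-hard on planar networks.

# CHAPTER 1

## 1.1 Introduction

This paper concerns the synthesis problem studied by Sen [S-1]. A requirement matrix and a network of possible routes are given. Each required channel must be assigned a chain, and an arc becomes cheaper per channel as more channels share it.

Sen's two main procedures have opposite defects. The local search is fast but has no guarantee of quality. The branch and bound procedure attains any prescribed error but may come close to total enumeration. For step function costs he gives a heuristic correction, and he formulates the problem with time varying requirements without solving it. The underlying question is whether a prescribed error can be guaranteed without exponential work.

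We show that it can, under two conditions that suit the application. The network is planar, or at least excludes a fixed minor. The cost of an arc is its length times a function which grows roughly like a fractional power of the flow. The program in Appendix A of [S-1] uses exactly a cost of this form.

A small example shows why the second condition helps. Let 20,000 offices each lie one mile from each of two junctions $p$ and $q$, which are one mile apart. The offices are paired by 10,000 requirements of one channel each. Every office must be connected to a junction, and the two offices of a pair ought to agree on which one.

If $y$ channels cost $\sqrt y$ dollars per mile, the access lines cost 20,000 dollars. A trunk from $p$ to $q$, large enough to repair every disagreement, costs 100 dollars. For half of one percent, the planner can forget which office is paired with which. If $y$ channels cost $1+y$ dollars per mile, the two figures are 40,000 and 10,001, and the pairing cannot be forgotten.

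We shall prove that in every planar instance with a power-law cost, enough of the pairing can be forgotten for dynamic programming to handle the rest.

## 1.2 The Problem and Its Difficulties

### 1.2.1 Network Description and Cost Functions

The network is undirected, simple and connected. It has $N$ nodes and $M$ arcs, and arc $e$ has a positive integral length $\ell_e\le U$. In period $t=1,\dots,T$, an integral number $r_{ij}(t)\le U$ of channels is required between nodes $i$ and $j$. The ordinary problem has $T=1$.

A *routing* assigns to each channel a chain joining its ends. Let $y_e(t)$ be the number of times arc $e$ is traversed by channels of period $t$. Put $Y_e=(y_e(1),\dots,y_e(T))$ and $y_e=|Y_e|=\sum_t y_e(t)$. The problem is

$$\text{Minimize}\quad Z=\sum_e \ell_eF(Y_e). \tag{1.1}$$

The minimum is denoted by $Z^*$. Chains may contain loops, whose removal increases no load. We count an evaluation of $F$, or an arithmetic operation on its values, as one step.

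**Definitions:**

A concave nondecreasing function $f$ on $[0,\infty)$, with $f(0)=0<f(1)$, is *regular* with constant $K$ if

$$2f(y)\le f(Ky)\le \tfrac K2 f(y)\qquad\text{for all } y\ge1. \tag{1.2}$$

A cost function $F$ is *admissible* with constants $K$ and $W\ge1$ if it is nondecreasing, satisfies $F(Y+Y')\le F(Y)+F(Y')$, and satisfies

$$f(|Y|)/W\le F(Y)\le f(|Y|)$$

for some $f$ which is regular with constant $K$.

The function $y^\alpha$ is regular for $0<\alpha<1$. It remains so, with a larger $K$, if a constant charge is added for $y>0$. For regular $f$, the following costs are admissible.

(i) The concave cost $F(y)=f(y)$, with $W=1$.

(ii) The step function $F(y)=f(\lceil y/w\rceil)$ of integral step width $w$, with $W=w$. This is the type considered in Section 4.6 of [S-1].

(iii) The cost $F(Y)=f(\max_t y(t))$ of building enough capacity for every period, with $W=T$. This is the problem of Section 5.4 of [S-1], in whole channels.

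(iv) The discounted cost of adding capacity year by year,
$$F(Y)=\min\Big\{\sum_t\beta^{t-1}f(u_t):\ u_t\ge0,\ u_1+\dots+u_t\ge y(t)\ \text{for all } t\Big\},$$
where $0<\beta\le1$, with $W=T\beta^{1-T}$.

Our main result is Theorem 4.1. Fix $K$ and $h$, and let the network have no complete graph on $h$ nodes as a minor; $h=5$ includes all planar networks. Then for admissible $F$, a routing of expected cost at most $(1+\epsilon)Z^*$ can be found in

$$\exp\Big(\big(WT\log(NU)/\epsilon\big)^{O(1/\epsilon)}\Big) \tag{1.3}$$

steps. Theorem 5.1 removes $U$ from this bound in case (i). Theorem 4.2 gives the hardness results.

We may assume that $f$ is linear on $[0,1]$, since replacing it there by its chord preserves concavity and (1.2). Write $g(y)=f(y)/y$ and $\kappa=1/\log_2K$. By concavity, $g$ is nonincreasing and $f$ is subadditive. By (1.2), $K\ge4$, so $\kappa\le1/2$.

**Lemma 1.1:**

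(a) $f(py)\le2p^\kappa f(y)$ for $0<p\le1$ and $y\ge0$.

(b) $g(sy)\le2s^{-\kappa}g(y)$ for $s\ge1$ and $y\ge1$.

**Proof:**

We first show that $f(y)\ge2f(y/K)$ for all $y$. For $y\ge K$ this is (1.2), and for $y\le1$ it follows from linearity. For $1\le y\le K$,
$$f(y)\ge (y/K)f(K)\ge2(y/K)f(1)=2f(y/K).$$
Iteration and monotonicity give (a). Part (b) follows in the same way from $g(Ky)\le g(y)/2$. ||

Two consequences of the subadditivity of $F$ will be used without comment. Superimposed routings cost at most the sum of their separate costs. Also, if each arc $e$ is replaced by a chain of length $\ell'_e$ in another network, the transferred routing costs at most $\sum_e\ell'_eF(Y_e)$.

### 1.2.2 Theoretical Difficulties

Suppose that a few nodes separate one part of the network from the rest. If all channels have a common sink, a dynamic program need only record how much flow passes each separating node. With many commodities it must record *which* channels pass each node, and there are exponentially many possibilities. This difficulty is real: the hard instances of Theorem 4.2 fall into isolated nodes when three nodes are deleted.

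We remove it in two stages. Chapter 3 shows that, at small cost, every channel can be made to visit a prescribed sequence of collecting points. Chapter 4 sorts the resulting requirements into groups. After a few large pairs are set aside from a group, the remainder is so scattered that a trunk like the one in the example is almost free. The remainder can therefore be sent through one common node.

# CHAPTER 2

This chapter reviews earlier work and states the two results on networks that we shall use.

Zangwill [Z-1] solved single source problems by dynamic programming over sets of sinks. Erickson, Monma and Veinott [E-1] extended the method, and obtained polynomial time for one commodity in a planar network whose terminals lie on a bounded number of faces. Yaged [Y-1] introduced the marginal cost iteration which Sen [S-1] generalized.

In the later literature, (1.1) with $T=1$ is called uniform buy-at-bulk network design. Awerbuch and Azar [A-4] observed that subadditivity allows it to be transferred to a random tree. With the trees of Fakcharoenphol, Rao and Talwar [F-1], this gives a factor $O(\log N)$ in polynomial time. Guha, Meyerson and Munagala [G-2] obtained a constant factor for a single sink by collecting traffic in stages.

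For costs which differ from arc to arc, Chekuri, Hajiaghayi, Kortsarz and Salavatipour [C-1] obtained a polylogarithmic factor by sending groups of pairs through common junctions. Gholami and Hajiaghayi [G-1] recently obtained a factor logarithmic in the number of pairs. Andrews [A-3] showed, under a standard complexity assumption, that no constant factor is possible in general, even in the uniform case. We know of no published factor better than logarithmic for power-law costs and arbitrary requirements on planar networks.

The limiting case $\alpha=0$ is the Steiner forest problem. Polynomial approximation schemes for it were found by Borradaile, Klein and Mathieu [B-3] in the Euclidean plane, and by Bateni, Hajiaghayi and Marx [B-2] on planar networks. Both limit the states of a dynamic program by forcing nearby terminals to behave alike, and we follow them in this. Their arguments depend on an arc, once bought, carrying any amount of traffic free. Lemma 3.1 supplies a different argument for costs that continue to rise. We also use the shifting device of Baker [B-1] and the familiar averaging of cuts over a range of radii, as in [L-1].

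The first result we need is the sparse cover theorem of Abraham, Gavoille, Malkhi and Wieder [A-1].

**Theorem A:**

For every $h$ there is a constant $\gamma\ge2$ with the following property. Given a network without a complete minor on $h$ nodes, and $\sigma>0$, one can find in polynomial time a family of node sets, called *clusters*, such that:

(a) every ball of radius $4\sigma$ about a node is contained in a cluster;

(b) any two nodes of a cluster are within distance $\gamma\sigma$;

(c) every node belongs to at most $\gamma$ clusters.

We call this family the *$\sigma$-cover*. In each cluster we choose any node as its *center*. For each node $s$ we fix a cluster $C_\sigma(s)$ containing the ball of radius $4\sigma$ about $s$.

The second result is due to Cohen-Addad, Le, Pilipczuk and Pilipczuk [C-2]. We need it only for unit lengths.

**Theorem B:**

Fix $h$. Let $G$ be a connected network with $n$ nodes, unit lengths and no complete minor on $h$ nodes. Given $\epsilon>0$, a randomized polynomial time algorithm constructs a network $H$ of treewidth $(\log n/\epsilon)^{O(1)}$ and a map $\eta$ from the nodes of $G$ to those of $H$. For all $u,v$,
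$$d_H(\eta u,\eta v)\ge d_G(u,v)\ \text{ always},\qquad \mathbf E\,d_H(\eta u,\eta v)\le(1+\epsilon)d_G(u,v).$$

This theorem was designed to give quasi-polynomial schemes for problems that can be solved or closely approximated when the treewidth is small. As Section 1.2.2 explains, the multi-commodity problem does not have this property for general concave costs.

# CHAPTER 3

In this chapter each channel is replaced by a sequence of shorter requirements, called legs. They are computed without knowledge of the optimal routing. We show that the replacement raises the minimum by a factor of only $1+O(\epsilon)$.

Constants in $O(\cdot)$ depend only on $h$ and $K$, and we may take $h\ge4$ and $0<\epsilon\le1/2$. Replace every arc $e$ by a chain of $2\ell_e$ arcs of unit length. This doubles the cost of every loopless routing and creates no complete minor on $h$ nodes. Call the new network $G$, with distance $d$; it has no triangles. Until the end of the proof of Theorem 4.1, all costs, including $Z^*$, refer to this doubled scale.

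Let $n$ be the number of nodes of $G$, let $R$ be the total number of channels, and put $L=\log_2(2NUT)$. Then $\log n$ and $\log R$ are $O(L)$. Put $Q=(WL)^{3/\kappa}$, and let $\Lambda$ be the least power of two with
$$\Lambda\ge\max\{8\gamma,\ Q^{4/\kappa}\}.$$
The numbers $\sigma=\Lambda^i$, $i\ge1$, are called *scales*.

For the analysis, fix an optimal routing with loopless chains and loads $Y_e$. For a set $A$ of arcs put $\nu(A)=\sum_{e\in A}f(y_e)$. The value of $\nu$ on the whole network is denoted by $\bar Z$, so $\bar Z\le WZ^*$.

## 3.1 Definition of Rays

Name the ends of each channel $s$ and $t$ in a fixed order. At scale $\sigma$, the channel is

- *long* if $d(s,t)\ge4\Lambda\sigma$;
- *roundabout* if $d(s,t)\le\sigma$ and its chain has at least $4\Lambda\sigma$ arcs.

In either case it has two *rays*. A ray consists of the first $2\Lambda\sigma$ arcs of the chain, read from one end, which is the *origin* of the ray.

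The rays of a long channel are assigned to $C_\sigma(s)$ and $C_\sigma(t)$ respectively. Both rays of a roundabout channel are assigned to $C_\sigma(s)$. Thus the cluster of any ray contains every node within $3\sigma$ of its origin. Only $O(L)$ scales have rays.

The two rays of a channel have no common arc, so at most $y_e$ rays of one scale contain $e$. It follows that

$$\nu(A)\ge\tau f(w)\quad\text{if each of } w \text{ rays of one scale has at least } \tau \text{ arcs in } A. \tag{3.1}$$

Indeed, if $w_e$ of these rays contain $e$, then $f(y_e)\ge f(w_e)\ge w_ef(w)/w$. Now sum over $A$.

We wish to interrupt every ray by a round trip to the center of its cluster. The next lemma says that all the scales together cost only a constant multiple of the optimum.

**Lemma 3.1:**

For every scale $\sigma$ and every ray of that scale, one can choose

- a *cut node* on the ray, between $\sigma$ and $\Lambda\sigma$ arcs from its origin, and
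- a chain of length at most $2\gamma\sigma$ from the cut node to the center of its cluster,

so that the following holds. If $E_i$ is the cost of all the round trips of scale $\Lambda^i$ on an otherwise empty network, each trip being made in the period of its channel, then
$$\sum_iE_i=O(Z^*).$$

**Proof:**

Measure the distance between two arcs from midpoint to midpoint, and let $B(e,\tau)$ be the set of arcs within distance $\tau$ of $e$. For an arc with $y_e\ge1$, let $\tau(e)$ be the least $\tau\in\{1,2,4,\dots\}$ such that
$$\nu(B(e,\tau))\ge Q^2\tau f(y_e). \tag{3.2}$$
Put $\tau(e)=\infty$ if there is none. This number does not depend on the scale. We shall charge $e$ in full only at scales near $\tau(e)$.

Fix a scale $\sigma$. Let $O_C$ be the set of origins of the rays assigned to cluster $C$. A ray assigned to $C$ *escapes* if it reaches distance $2\sigma$ from $O_C$ within its first $\Lambda\sigma$ arcs.

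*Rays which do not escape.* The arcs numbered $\sigma+1,\dots,\Lambda\sigma$ on such a ray have both ends in $C$, and there are at least $\Lambda\sigma/2$ of them. Mark each arc of $G$ independently with probability $\min\{1,\,2\ln(8R)/(\Lambda\sigma)\}$.

There are at most $2R$ rays. So with probability at least $3/4$, each of these rays has a marked arc in the stated range. With probability at least $1/2$, the sum of $F(Y_e)$ over the marked arcs is $O(LZ^*/(\Lambda\sigma))$. Fix a marking with both properties.

Cut each ray at a designated end of such a marked arc, and join that end to the center by a shortest chain. One arc serves at most $\gamma$ clusters, at a cost of at most $2\gamma\sigma F(Y_e)$ for each. The total is
$$O(L/\Lambda)\,Z^*. \tag{3.3}$$

*Rays which escape.* Choose $\rho$ uniformly from $\{\sigma+1,\dots,2\sigma\}$. Cut each escaping ray of $C$ at its first node at distance $\rho$ from $O_C$. Call the arc by which it arrives there its *crossing arc*.

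Let $x_e\le y_e$ be the number of rays which have $e$ as crossing arc for some value of $\rho$. Each escaping ray is counted at exactly $\sigma$ arcs. For given $e$ and $C$, there is at most one value of $\rho$ for which $e$ can be a crossing arc, and the cut node is then determined.

Suppose the rays crossing at $e$ are sent directly to their centers by shortest chains. There are at most $\gamma$ clusters involved, each with probability $1/\sigma$. So the expected cost is at most
$$2\gamma^2\min\{F(Y_e),\,f(x_e)\}. \tag{3.4}$$
We distinguish three kinds of crossing arc.

*Case 1: $\sigma/\Lambda<\tau(e)\le\Lambda\sigma$.* Use the direct chains. An arc belongs to this case at no more than two scales. By (3.4), the expected cost over all scales together is at most $4\gamma^2Z^*$.

*Case 2: $\tau(e)>\Lambda\sigma$.* Again use the direct chains. We bound the sum of $f(x_e)$. By Lemma 1.1(a), the arcs with $x_e\le y_e/Q$ contribute at most $2Q^{-\kappa}\bar Z$.

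Divide the remaining arcs into $O(L)$ classes by the condition $\theta\le x_e<2\theta$, where $\theta\in\{1,2,4,\dots\}$. In such a class $y_e<2Q\theta$. Put $\tau=\Lambda\sigma/4$. Choose a maximal set of arcs of the class at mutual distances greater than $2\tau$, and call them *representatives*.

Every ray continues for at least $\tau$ arcs beyond each of its crossing arcs. So (3.1) gives $\nu(B(e_0,\tau))\ge\tau f(\theta)$ for each representative $e_0$. These balls are disjoint, so there are at most $\bar Z/(\tau f(\theta))$ representatives.

Suppose $B(e_0,2\tau)$ contains $n_0$ arcs of the class, and let $w$ be the number of distinct rays counted at them. Then $w\ge\theta$ and $w\ge n_0\theta/\sigma$. Each of these rays has $\tau$ arcs in $B(e_0,4\tau)$. Since $4\tau$ is a power of two smaller than $\tau(e_0)$,
$$\tau f(w)\le\nu(B(e_0,4\tau))<4Q^2\tau f(y_{e_0})\le8Q^3\tau f(\theta).$$
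Lemma 1.1(a) now gives $w\le(16Q^3)^{1/\kappa}\theta$. Hence $n_0\le(16Q^3)^{1/\kappa}\sigma$.

The balls $B(e_0,2\tau)$ cover the class, and $f(x_e)\le2f(\theta)$ in it. The class therefore contributes $O(Q^{3/\kappa}/\Lambda)\bar Z$. The expected cost of Case 2 at this scale is
$$O\big(Q^{-\kappa}+LQ^{3/\kappa}/\Lambda\big)\,\bar Z. \tag{3.5}$$

*Case 3: $\tau(e)\le\sigma/\Lambda$.* Here we merge nearby rays before sending them to the center. Divide the arcs into $O(L^2)$ classes by the conditions $\tau(e)=\tau$ and $\theta\le y_e<2\theta$. In each class choose a maximal set of representatives at mutual distances greater than $2\tau$. By (3.2) and the disjointness of their balls of radius $\tau$, a class has at most $\bar Z/(Q^2\tau f(\theta))$ representatives.

Attach each arc $e$ to a representative $e_0$ of its class within distance $2\tau$, and fix an end $p$ of $e_0$. A ray of cluster $C$ crossing at $e$ is sent first to $p$, a distance of at most $3\tau\le\sigma$. Since $d(p,O_C)\le3\sigma$, the node $p$ lies in $C$. From there all these rays follow one shortest chain to the center. The whole length is at most $2\gamma\sigma$.

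As in (3.4), the first parts of the trips have expected cost at most
$$\sum_e\gamma\cdot\frac1\sigma\cdot6\tau(e)f(y_e)\le6\gamma\bar Z/\Lambda .$$

If $w$ rays go from the representative $e_0$ to the center of $C$, their second parts cost at most
$$2\gamma\sigma f(w)\le2\gamma\sigma\big(f(Q\theta)+w\,g(Q\theta)\big). \tag{3.6}$$
The inequality follows by considering $w\le Q\theta$ and $w>Q\theta$ separately.

The first term of (3.6) need be paid only if $|\rho-d(p,O_C)|\le3\tau$, which has probability at most $7\tau/\sigma$. At most $\gamma$ clusters contain $p$. So this term has expectation $O(Q\tau f(\theta))$ for each representative, and $O(\bar Z/Q)$ for each class.

For the second term, Lemma 1.1(b) gives $g(Q\theta)\le2Q^{-\kappa}g(\theta)\le4Q^{-\kappa}g(y_e)$. The expected number of rays crossing at $e$ is $x_e/\sigma\le y_e/\sigma$. So these terms total $O(Q^{-\kappa})\bar Z$ in expectation. The expected cost of Case 3 at this scale is therefore
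$$O\big(1/\Lambda+L^2/Q+Q^{-\kappa}\big)\,\bar Z. \tag{3.7}$$

By the choice of $Q$ and $\Lambda$, each of (3.3), (3.5) and (3.7) is $O(Z^*/L)$. Summing over the $O(L)$ scales and adding Case 1 gives an expected total of $O(Z^*)$. Some choice of the radii does at least as well as the expectation. ||

## 3.2 Definition of Legs

Put $k=\lceil1/\epsilon\rceil$ and $\Lambda_0=5\Lambda^{2k+1}$. For a *shift* $i_0\in\{1,\dots,k\}$, define
$$\sigma_0=1,\qquad\sigma_j=\Lambda^{i_0+(j-1)k}\quad(j\ge1).$$
Let $c_0(s)=s$, and for $j\ge1$ let $c_j(s)$ be the center of $C_{\sigma_j}(s)$.

For a channel with ends $s,t$, let $J$ be the largest $j\ge1$ with $d(s,t)\ge4\Lambda\sigma_j$, or $0$ if there is none. Its *itinerary* is
$$s=c_0(s),\ c_1(s),\ \dots,\ c_J(s),\ c_J(t),\ \dots,\ c_1(t),\ c_0(t)=t.$$

Each consecutive pair is a *leg*, regarded as a requirement of one channel in the same period. A leg between $c_j$ and $c_{j+1}$ has *order* $j$, and the middle leg has order $J$. Legs whose two ends coincide are discarded. Any routing of the legs gives a routing of the original channels at the same cost.

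Let $r_v^j$ be the number of legs of order $j$ having an end at $v$, and put
$$\Gamma=\sum_j\sigma_j\sum_vf(r_v^j).$$

**Theorem 3.1:**

(a) For every shift, $\Gamma=O(LW)Z^*$.

(b) For every shift, the legs have a routing in which each leg of order $j$ uses a chain of length at most $\Lambda_0\sigma_j$. For at least one shift, this routing costs at most $(1+O(\epsilon))Z^*$.

**Proof:**

(a) For $j\ge1$, let $n_C$ be the number of rays of long channels assigned to $C$ at scale $\sigma_j$. The first $\sigma_j$ arcs of each lie in $C$. By (3.1) and Theorem A(c),
$$\sigma_j\sum_Cf(n_C)\le\gamma\bar Z.$$
For $j=0$, let $n_v$ be the number of channels ending at $v$. Each uses an arc at $v$, so $\sum_vf(n_v)\le2\bar Z$.

Each end of a leg of order $j$ corresponds to a distinct item counted here for $j$ or for $j+1$. By subadditivity, $\sigma_j\sum_vf(r_v^j)\le2\gamma\bar Z$. There are $O(L)$ orders, which proves (a).

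(b) Into the optimal chain of each channel, insert at both ends the round trips of Lemma 3.1 for the scales $\sigma_1,\dots,\sigma_J$. Since $\Lambda\sigma_j\le\sigma_{j+1}$, the cut nodes occur in order of scale from each end. The new chain therefore visits the itinerary in order. A leg of order $j<J$ receives length at most
$$2\gamma\sigma_j+\Lambda\sigma_{j+1}+2\gamma\sigma_{j+1}\le\Lambda_0\sigma_j.$$

For the middle leg put $\sigma=\sigma_{J+2}$. Then $d(s,t)<4\Lambda\sigma_{J+1}\le\sigma$. If the original chain has fewer than $4\Lambda\sigma$ arcs, make no further change.

Otherwise the channel is roundabout at scale $\sigma$. Its two cut nodes at that scale lie on the middle leg and are joined to the same center. Replace the portion between them by these two joining chains. In either case the middle leg has length at most $4\Lambda\sigma+8\gamma\sigma\le5\Lambda\sigma\le\Lambda_0\sigma_J$.

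The cost is at most $Z^*+\sum_{i\equiv i_0\ (\mathrm{mod}\ k)}E_i$. By Lemma 3.1, the average of this quantity over the $k$ shifts is $(1+O(1/k))Z^*$. ||

# CHAPTER 4

This chapter gives the solution procedure. The legs are transferred to a network built on a shallow tree. Most of their pairing is then discarded, and the resulting problem is solved exactly. The chapter ends with the limitations of the method.

## 4.1 Reformulation on a Tree of Junctions

In a rooted tree, we count each node among its own ancestors. A *junction network* of depth $D$ consists of

- a rooted tree in which every node has at most $D$ ancestors;
- a location $\phi(z)$ in $G$ for every tree node $z$;
- a tree node $\eta(u)$ for every node $u$ of $G$, with $\phi(\eta(u))=u$.

Its arcs join each tree node $z$ to each proper ancestor $z'$, and have length $d(\phi(z),\phi(z'))$.

A routing in this network can be transferred to $G$ without increase of cost. Every chain in it has a *top node*, which lies on the chain and is an ancestor of all nodes of the chain. This follows by induction along the chain.

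**Proposition 4.1:**

In $\exp((L/\epsilon)^{O(1)})$ steps one can construct a random junction network of depth $D=(L/\epsilon)^{O(1)}$ with the following property. For each arc $uv$ of $G$, the expected distance between $\eta(u)$ and $\eta(v)$ is at most $1+3\epsilon$.

**Proof:**

Take $H$ and $\eta$ from Theorem B, and keep the component containing the image of $\eta$. A graph of treewidth $w$ has a set of at most $w+1$ nodes whose removal leaves components of at most half its size. Find such a set by enumeration, arrange it as a path starting at the root, and treat the components recursively below this path. We obtain a tree of the stated depth on the nodes of $H$, and every arc of $H$ joins a node to an ancestor.

Let $\phi(z)$ be a node $x$ of $G$ which minimizes $d_H(z,\eta x)$. Since $\eta$ does not contract distances, $\phi(\eta u)=u$.

For an arc $uv$ put $\lambda=d_H(\eta u,\eta v)\ge1$. Let $z$ be the top node of a shortest chain in $H$ between these nodes, and let $x=\phi(z)$. Then
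$$d(u,x)\le d_H(\eta u,z)+d_H(z,\eta x)\le d_H(\eta u,z)+d_H(z,\eta v)=\lambda,$$
and likewise $d(v,x)\le\lambda$.

In the junction network, the route $\eta u,z,\eta v$ has length $d(u,x)+d(x,v)$. If $\lambda<2$, then $x$ is $u$ or $v$, because $G$ has no triangles, and the length is $1$. If $\lambda\ge2$, the length is at most $2\lambda$. In both cases it is at most $3\lambda-2$, whose expectation is at most $1+3\epsilon$. ||

A pair of tree nodes is *vertical* if one is an ancestor of the other, and *lateral* otherwise. Its *fork* is the lowest common ancestor. Any number of vertical pairs can be handled, and only the lateral pairs need be limited.

**Proposition 4.2:**

Let a total of $R'$ channels be required in a junction network of depth $D$ with $n'$ nodes. Suppose each node is the fork of at most $q$ lateral pairs with positive requirement, where $q\ge1$. Then a minimum cost routing can be found in $n'(R'+2)^{O(qD^2T)}$ steps.

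**Proof:**

We form an integer program. For each required pair $\{u,v\}$, period $t$ and common ancestor $a$, let $m(u,v,a,t)\ge0$ be the number of channels sent by way of $a$. The sum of these variables over $a$ must equal the requirement.

For each $a$ and $t$, introduce one commodity with sink $a$. It has nonnegative flow variables in both directions on each arc whose ends are in the subtree of $a$. At each proper descendant $u$ of $a$, it must satisfy
$$\text{outflow}-\text{inflow}-\sum_vm(u,v,a,t)=0. \tag{4.1}$$
The load of an arc in period $t$ is the sum of its flow variables for that period, and the objective is (1.1).

A loopless routing gives a solution of the same cost: divide each chain at its top node and direct both halves towards that node. Conversely, in any integral solution each commodity decomposes into loops and chains leading to its sink. Joining these chains in pairs, as $m$ prescribes, gives a routing of no greater cost. Thus the two minima agree. Moreover, in the solution obtained from a loopless routing, every variable and every partial sum of terms in (4.1) has absolute value at most $3R'$. We impose this bound.

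Assign the variables of an arc or of a vertical pair to its lower end. Assign those of a lateral pair to its fork. Each node receives $O(qD^2T)$ variables. The equations (4.1) at $u$ contain only variables assigned to nodes in the subtree of $u$, together with lateral variables assigned to proper ancestors of $u$.

For each node $z$, tabulate the least cost of the arcs assigned to its subtree, subject to the equations at nodes of the subtree and the requirements of the pairs assigned to it. The table is indexed by

(i) the values of the lateral variables assigned to proper ancestors of $z$;

(ii) the total contribution of the subtree's variables to each equation at a proper ancestor of $z$.

These are $O(qD^2T)$ bounded integers. To compute the table, enumerate the variables assigned to $z$. Combine the tables of the children one at a time, adding their contributions and keeping the least cost for each sum. Finally enforce the equations and requirements at $z$, and add the cost of the arcs assigned to $z$. The table at the root gives the minimum, and a solution is recovered by tracing back. ||

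## 4.2 Definitions

The following numbers are defined in succession:
$$A=\Lambda_0DWL/\epsilon,\qquad\Lambda_1=3\Lambda_0A^{1/\kappa},\qquad\Lambda_2=3\Lambda_0(\Lambda_1A)^{1/\kappa},$$
$$\delta=1/(\Lambda_2D^2A),\qquad S=(4/\delta)^{1/\kappa}.$$
In particular $S=(WL/\epsilon)^{O(1/\epsilon)}$.

Consider a leg of order $j$ with first end $u$ and second end $v$. Its *junction* is the lowest common ancestor $z$ of $\eta u$ and $\eta v$ among those satisfying
$$d(u,\phi(z))\le\Lambda_1\sigma_j.$$
If there is no such ancestor, the leg is *remote*.

A *group* consists of all the legs, from all periods, which have the same order, the same fork and the same junction.

## 4.3 Algorithm

Carry out Steps 1 to 5 for each shift $i_0=1,\dots,k$.

**Step 1:**

Form the legs of Section 3.2. Draw a junction network by Proposition 4.1.

**Step 2:**

Route the remote legs in $G$. For a remote leg $uv$ of order $j$, take the cluster $C_{\Lambda_0\sigma_j}(u)$, which also contains $v$. Join both ends to its center by fixed shortest chains.

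**Step 3:**

Treat each group as follows. While some pair of nodes accounts for at least a fraction $1/(4S^2)$ of the legs still in the group, set all legs of that pair aside. Stop if the group becomes empty. The legs which remain are called *pooled*.

**Step 4:**

Form requirements in the junction network. A leg $uv$ which was set aside becomes a channel between $\eta u$ and $\eta v$. A pooled leg with junction $z$ becomes two channels, from $\eta u$ to $z$ and from $\eta v$ to $z$. Periods are unchanged. Solve this problem by Proposition 4.2.

**Step 5:**

Transfer the solution to $G$ and add the chains of Step 2. Join the legs of each channel and remove loops.

**Step 6:**

Return the cheapest of the $k$ routings.

## 4.4 Remarks

The algorithm does not construct the cut nodes or round trips of Chapter 3. They serve only to show that the problem of Step 4 has a cheap solution.

The purpose of Step 3 is expressed by the next lemma. It says that one trunk for a whole pool is very cheap compared with separate lines from its members.

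**Lemma 4.1:**

Suppose a group has $w$ pooled legs, of which $w_v$ have an end at $v$. Then
$$f(w)\le\delta\sum_vf(w_v).$$

**Proof:**

Assume $w>0$. Call $v$ heavy if $w_v>w/S$, and light if $1\le w_v\le w/S$. There are at most $2S$ heavy nodes, and hence at most $2S^2$ pairs of them. Each pair has fewer than $w/(4S^2)$ pooled legs. So at least $w/2$ pooled legs have a light end.

For light $v$, Lemma 1.1(b) gives $g(w)\le2S^{-\kappa}g(w_v)=(\delta/2)g(w_v)$. Therefore
$$\sum_vf(w_v)\ge\sum_{v\text{ light}}w_vg(w_v)\ge\frac w2\cdot\frac2\delta\,g(w)=f(w)/\delta .$$
||

**Theorem 4.1:**

Fix $h$ and $K$. Let the network have no complete minor on $h$ nodes, let its lengths and requirements be integers at most $U$, and let $F$ be admissible with constants $K$ and $W$ for $T$ periods. For $0<\epsilon\le1/2$, a randomized algorithm finds a routing of expected cost at most $(1+\epsilon)Z^*$ in
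$$\exp\Big(\big(WT\log(NU)/\epsilon\big)^{O(1/\epsilon)}\Big)$$
steps.

**Proof:**

We show that the algorithm has expected cost $(1+O(\epsilon))Z^*$. Dividing $\epsilon$ by a constant then gives the statement.

*Running time.* There are $O(LR)$ legs. Each removal in Step 3 multiplies the size of a group by at most $1-1/(4S^2)$, so $O(LS^2)$ pairs are set aside from one group. A tree node is the fork of $O(LD)$ groups. Pooled legs produce only vertical pairs. Thus Proposition 4.2 applies with $q=O(L^2DS^2)$, which gives the stated bound.

*A comparison routing.* Fix a shift for which the routing of Theorem 3.1(b) costs $(1+O(\epsilon))Z^*$. This routing is chosen independently of the junction network. Transfer it to that network, replacing each arc $uv$ by a shortest chain between $\eta u$ and $\eta v$. Call the resulting chain of a leg its *image*. By Proposition 4.1, the images together have expected cost $(1+O(\epsilon))Z^*$.

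The image of a leg of order $j$ has expected length at most $3\Lambda_0\sigma_j$. For $i=1,2$, it is longer than $\Lambda_i\sigma_j$ with probability at most $3\Lambda_0/\Lambda_i$. Let $b^j_{v,i}$ count the legs of order $j$ at $v$ for which this happens. Jensen's inequality and Lemma 1.1(a) give
$$\mathbf E\sum_j\sigma_j\sum_vf(b^j_{v,i})\le2(3\Lambda_0/\Lambda_i)^\kappa\,\Gamma. \tag{4.2}$$

The top node $z'$ of the image of a leg $uv$ is a common ancestor of $\eta u$ and $\eta v$. By the triangle inequality,
$$d(u,\phi(z'))\le\text{the length of the image}. \tag{4.3}$$

*Remote legs.* By (4.3), a remote leg of order $j$ has an image longer than $\Lambda_1\sigma_j$. For each order, Step 2 joins a node to at most $\gamma$ centers, each within distance $\gamma\Lambda_0\sigma_j$. By (4.2) with $i=1$, the expected cost of Step 2 is at most
$$2\gamma^2\Lambda_0\Gamma/A. \tag{4.4}$$

*Pooled legs with long images.* We now turn the images into a solution of the problem of Step 4. Discard the images of remote legs and keep those of legs set aside. It remains to make each pooled leg visit its junction $z$.

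If the image of a pooled leg $uv$ is longer than $\Lambda_2\sigma_j$, replace it by the route $\eta u,z,\eta v$. Each of its arcs has length at most $(\Lambda_1+\Lambda_0)\sigma_j\le2\Lambda_1\sigma_j$. A tree node has at most $D$ arcs to ancestors. By (4.2) with $i=2$, the expected additional cost is at most
$$2\Lambda_1D\cdot\frac{2\Gamma}{\Lambda_1A}=4D\Gamma/A. \tag{4.5}$$

*The other pooled legs.* Let $z'$ be the top node of the image. Both $z$ and $z'$ are ancestors of the fork, so they are equal or are joined by an arc. By (4.3), that arc has length at most $(\Lambda_1+\Lambda_2)\sigma_j\le2\Lambda_2\sigma_j$. Insert a round trip from $z'$ to $z$.

A group with $w$ pooled legs uses at most $D$ such arcs. By Lemma 4.1, its round trips cost at most
$$4D\Lambda_2\sigma_jf(w)\le4D\Lambda_2\delta\,\sigma_j\sum_vf(w_v).$$
A node $v$ occurs in at most $D^2$ groups of order $j$, since both the fork and the junction must be ancestors of $\eta v$. In each of them $w_v\le r_v^j$. So the round trips of all groups cost at most
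$$4D^3\Lambda_2\delta\,\Gamma=4D\Gamma/A. \tag{4.6}$$

By Theorem 3.1(a) and the definition of $A$, each of (4.4), (4.5) and (4.6) is $O(\epsilon)Z^*$. Step 4 finds a solution at least as cheap as the one just constructed. The routing of Step 5 costs at most the sum of the costs of Steps 2 and 4. Its expected cost is therefore $(1+O(\epsilon))Z^*$. ||

The cost returned is never below $Z^*$. By Markov's inequality, it is at most $(1+2\epsilon)Z^*$ with probability at least $1/2$. The best of $s$ independent runs fails to meet this bound with probability at most $2^{-s}$.

## 4.5 Limitations of the Algorithm

One might hope to dispense with (1.2), or to find the exact minimum. The following theorem sets limits on both. Part (a) includes every nonlinear piecewise linear concave tariff with finitely many pieces and a positive last slope. Linearity here refers to the values at integers.

**Theorem 4.2:**

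Let $T=1$, and let $F$ be a fixed concave nondecreasing function with $F(0)=0$.

(a) Suppose $F$ is not linear and $c=\lim_{y\to\infty}F(y)/y>0$. Then for some $\epsilon_0>0$, it is NP-hard to find a routing of cost at most $(1+\epsilon_0)Z^*$ on planar networks with bounded lengths and requirements.

(b) Suppose $F(y)=y^\alpha$ with $0<\alpha<1$. Then it is NP-hard to find a routing of cost $Z^*$ on planar networks with polynomially bounded data.

**Proof:**

We use the maximum cut problem in graphs of maximum degree three. It is NP-hard to approximate this problem within some constant factor [A-2]. Take such a graph with $m$ edges and no isolated vertices. Its maximum cut has at least $m/2$ edges.

Replace each edge $uv$ by a directed cycle of length six, consisting of four new vertices and of $u$ and $v$ in opposite positions. Call all the vertices *offices*. Give the original vertices class $0$, and let the class increase by one, modulo three, along each directed edge.

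The network has three junctions $p_0,p_1,p_2$, joined to a node $o$ by arcs of length one. Each office of class $i$ is joined to $p_i$ and $p_{i+1}$ by arcs of a length $\ell$ to be chosen. This network is planar. Between the ends of each of the $6m$ directed edges we require $r$ channels. An office $v$ is thus the end of $d_v\in\{2r,4r,6r\}$ channels.

A *choice* selects one of the two junctions for every office. Let $\mu$ be the number of requirements whose ends select different junctions. The ends of a directed edge from class $i$ to class $i+1$ agree only if both select $p_{i+1}$. That is, the tail must select its second junction and the head its first.

On one six-cycle, three agreements are possible exactly when $u$ and $v$ select differently. Otherwise the best number is two. Hence every choice defines a cut with at least $4m-\mu$ edges, and the least $\mu$ is $4m$ minus the size of a maximum cut.

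(a) The function $b(y)=F(y)-cy$ is concave, nondecreasing and $o(y)$. Choose $r$ so that $F$ is not linear on $\{0,\dots,2r\}$. A nonlinear concave function lies strictly above its chord at interior points. So there is a constant $\beta>0$ such that
$$b(y_1)+b(y_2)\ge b(d_v)+\beta\quad\text{for integers } y_1,y_2\ge1 \text{ with } y_1+y_2\ge d_v. \tag{4.7}$$
Take an integer $\ell\ge12cr/\beta$, and put
$$Z_0=12crm\ell+\ell\sum_vb(d_v)=O(m).$$

Given any routing, let every office select a junction whose arc it uses. Every channel has length at least $2\ell$. It has length at least $2\ell+2$ if its ends select differently and each uses only one arc. By (4.7), an office which uses both arcs incurs an extra cost $\ell\beta\ge12cr$. This pays $2cr$ for each of its at most six requirements. The routing therefore costs at least $Z_0+2cr\mu$.

Conversely, every choice gives a routing of cost at most $Z_0+2cr\mu+3b(6rm)$. So a routing within a factor $1+\epsilon_0$ of the minimum gives a cut within $O(\epsilon_0m)+o(m)$ of the maximum, the constants depending on $F$. This proves (a).

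(b) Take $r=1$, and add a requirement of $P=(12m)^2$ channels between $o$ and each junction. Inequality (4.7) holds with $F$ in place of $b$. Take $\ell$ to be the least integer greater than $3(P+6m)/\beta$. An optimal routing then uses only one arc at each office, so it is the routing of a choice.

The arcs at $o$ carry loads $P+z_i$, where $z_0+z_1+z_2=2\mu\le12m$. By Taylor's formula,
$$\sum_i(P+z_i)^\alpha=3P^\alpha+\alpha P^{\alpha-1}(2\mu-\xi),\qquad0\le\xi\le\frac{\sum_iz_i^2}{2P}\le\frac12.$$
The arcs at the offices cost the same for every choice. An optimal routing therefore minimizes $\mu$ and gives a maximum cut. ||

# CHAPTER 5

This last chapter removes the restriction on the size of the data for the ordinary concave problem. It then discusses divisible flows and the questions that remain.

## 5.1 Large Lengths and Requirements

**Theorem 5.1:**

Fix $h$ and $K$. Let $T=1$, let $F=f$ be regular with constant $K$, and let the network have no complete minor on $h$ nodes. Lengths and requirements may be arbitrary integers written in binary. For $0<\epsilon\le1/2$, a routing of expected cost at most $(1+\epsilon)Z^*$ can be found in
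$$\exp\big((\log N/\epsilon)^{O(1/\epsilon)}\big)$$
steps, multiplied by a polynomial in the length of the input. In particular this holds for $f(y)=y^\alpha$, $0<\alpha<1$, on planar networks.

**Proof:**

By concavity, some optimal routing uses a single chain for each pair [S-1, Lemmas 1.1 and 1.2]. Put $P=\lceil(2N^2/\epsilon)^{1/\kappa}\rceil$. A pair has *class* $i$ if its requirement lies in $[P^i,P^{i+1})$. Divide the classes into blocks of $k=\lceil1/\epsilon\rceil$ consecutive classes. There are $k$ ways of doing so.

Consider an arc with optimal load $y$, and let $i$ be the highest class using it. Each pair of class at most $i-2$ has requirement below $y/P$. Even when charged separately, all these pairs cost at most $2N^2P^{-\kappa}f(y)\le\epsilon f(y)$ per unit length.

Classes $i$ and $i-1$ together cost at most $f(y)$ per unit length if they share a block. They cost at most $2f(y)$ in the one division which separates them. So for some division, the minima of the separate blocks sum to at most $(1+2\epsilon)Z^*$. We try all divisions, solve the nonempty blocks separately, and superimpose their routings.

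Within a block, let $r_0$ be the least requirement and put $u=\max\{1,\lfloor\epsilon r_0\rfloor\}$. Round the requirements up to multiples of $u$. This raises the minimum by a factor of at most $1+\epsilon$. Now count flow in units of $u$. The function $\tilde f(y)=f(uy)$ is regular with constant $K$, and the total number $R$ of units is $(N/\epsilon)^{O(1/\epsilon)}$.

Let $\Delta$ be the greatest distance between the ends of a pair in the block. The minimum for the block lies between $\Delta\tilde f(1)$ and $R\Delta\tilde f(1)$. Arcs longer than $R\Delta$ may therefore be deleted. Round the other lengths up to multiples of $\epsilon\Delta/(MR)$. This adds at most $\epsilon\Delta\tilde f(1)$ to the cost of any loopless routing.

After a change of the unit of length, the data are integers bounded by $U=(N/\epsilon)^{O(1/\epsilon)}$. Apply Theorem 4.1 to each component and discard surplus channels. The expected total is $(1+O(\epsilon))Z^*$, and dividing $\epsilon$ by a constant completes the proof. ||

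## 5.2 Remarks

(i) Section 5.4 of [S-1] allows fractional flows. For $F(Y)=(\max_ty(t))^\alpha$, Theorem 4.1 covers this version also. Multiply all requirements by $s=\lceil M/\epsilon^2\rceil$, which multiplies the fractional minimum by $s^\alpha$. In an optimal fractional solution, each pair may be assumed to use at most $M$ chains in each period.

Discard the chains carrying less than $1/\epsilon$, which loses at most a fraction $\epsilon$ of each requirement. Divide the other flows by $1-\epsilon$, round them up, and discard any surplus. No load grows by more than a factor $(1+\epsilon)/(1-\epsilon)$. So it suffices to solve the enlarged problem in whole channels and divide the flows by $s$.

(ii) The exponent in (1.3) is large. The result establishes what accuracy can be guaranteed in less than exponential time. It is not proposed as a practical replacement for branch and bound.

## 5.3 Future Research Directions

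The first question is whether the running time for power-law costs can be made polynomial for each fixed $\epsilon$.

The second concerns the costs which fall between Theorems 4.1 and 4.2. For $\log(1+y)$ the left inequality of (1.2) fails. For a cost which grows like $y/\log y$ the right one fails, although the cost per channel tends to zero. Neither theorem applies to these functions.

Finally, all arcs here use multiples of one cost function. We have not covered fixed charges which vary independently of length, as in Appendix B of [S-1]. Nor have we covered the yearly budgets, or the removal of equipment from one arc to another, which Sen describes at the end of his thesis.
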